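# Optimal Convergence Time of Weighted Averaging from Relative Measurements in Well-Mixed Mobile Networks under a Per-Node Variance Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast weighted averaging can synchronize $n$ mobile nodes to one reference from relative measurements with white, zero-mean noise of variance $\sigma^2$. The nonnegative weights may depend on the whole contact history, but not on measured values. Given the contacts, the variance of every node must stay below $V\sigma^2$ at all times. For well-mixed networks, in which pairwise contacts are redrawn simultaneously and at random, we find the logarithm of the optimal convergence time $T$ for every distribution of contact durations with finite mean, up to a factor $1+o(1)$ and an additive $O(\ln\ln n)$. For one-step contacts, $\ln T\sim\sqrt{\ln n\,\ln(1+1/V)}$. For Markovian switching with holding probability $p\in(0,1)$, $\ln T\sim(6\ln(1/p)\ln n/V)^{1/3}$. Unit weights need at least $(n-1)/4$ steps. The upper bound extends to independently moving nodes that meet in isolated pairs often enough, at the cost of a mixing time.

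## 1 Introduction

Each node $u$ of a mobile network has a variable $x_u\in\mathbb R$. Only one node, the *reference* $r$, knows its variable. When $u$ and $v$ are in contact at time $k$, they share a measurement

$$\zeta_{uv}(k)=x_u-x_v+\xi_{uv}(k).\tag{1}$$

The main example is time synchronization, where the variables describe the clocks of the nodes.

In the standard algorithm, a node repeatedly replaces its estimate by a weighted average of that estimate and the values suggested by its neighbors. Liao and Barooah [1] proved mean square convergence of this algorithm under Markovian switching, without any symmetry of the weights. They left its convergence rate open, and expected the transition probabilities to matter.

The rate depends on the weights, and so does the accuracy. Copying a neighbor's value spreads the reference quickly but adds noise at every hop. Cautious weights suppress noise but slow the spread. We therefore ask how fast the algorithm can converge, over all choices of weights, at a prescribed variance.

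### 1.1 Related work

For a fixed set of measurements, the variance of the best linear estimate is an effective resistance [2, 3]. Decreasing gains make the error vanish asymptotically in mobile networks [4] and in population protocols [5]. Steady-state errors under Markovian switching are studied in [1, 6]. Convergence times for noisy averaging without a reference appear in [7, 8], and a lower bound for noiseless averaging on a line appears in [9].

Feinerman and Korman [10] come closest to our question. They also require accuracy at all times, and show that weighted averaging is optimal for Gaussian errors when meeting nodes have disjoint histories. If every node observes another in every round, this condition can hold for at most $\log_2n$ rounds. Our problem lies beyond that horizon.

Noisy rumor spreading by random observation takes polynomial time when every part of a message can be corrupted [11]. It takes logarithmic time in the push model, where a weak signal can be spread and then amplified [12]. Convex averaging cannot amplify, and we find a time between these two.

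### 1.2 Contribution

For the well-mixed networks defined in Section 2, Theorem 1 gives a lower bound valid for all causal weight rules and an algorithm that matches it on the logarithmic scale, up to an additive $O(\ln\ln n)$. For independent or Markovian redrawing, the optimal time is smaller than every power of $n$ and larger than every power of $\ln n$. Any fixed positive holding probability changes its logarithm from order $(\ln n)^{1/2}$ to order $(\ln n)^{1/3}$. To our knowledge, neither bound was known.

Some ingredients are borrowed. Spreading a weak signal along a shallow tree is an idea of [12]. Marking informed nodes is related to flagged initialization [13]. Our mixing estimate is the usual gossip estimate [14]. The potential in the lower bound generalizes the solution of $\varphi'(y)=\varphi(\alpha y)$, whose growth was studied by Mahler [15].

Section 2 states the problem. Section 3 gives the algorithm and the results, and Section 4 proves the theorem. The corollaries and two technical lemmas are proved in the appendices.

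## 2 The estimation problem

There are $n$ nodes, including $r$. The noises satisfy $\xi_{vu}=-\xi_{uv}$. They have mean zero and variance $\sigma^2$, are uncorrelated across edges and times, and are independent of the network. Initial estimates are deterministic, and $\hat x_r\equiv x_r$. The update is

$$\hat x_u(k+1)=\hat x_u(k)+\sum_{v\in\mathcal N_u(k)}a_{uv}(k)\big(\hat x_v(k)+\zeta_{uv}(k)-\hat x_u(k)\big),\tag{2}$$

where $\mathcal N_u(k)$ is the set of current neighbors, $a_{uv}\ge0$, $\sum_va_{uv}\le1$ and $a_{rv}=0$. This is the update of [1] with normalized weights, some of which may vanish.

A *weight rule* chooses the gains $a_{uv}(k)$ from the history of the network up to time $k$, possibly using independent random bits. It may be centralized. It may not use measured values.

Let $A(k)$ be the stochastic matrix with off-diagonal entries $a_{uv}(k)$, and let $\Phi(t,k)=A(t-1)\cdots A(k)$. Conditionally on the network and the random bits, define

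$$b_u(k)=1-\Phi_{ur}(k,0),\qquad \operatorname{var}_u(k)=\operatorname{Var}(\hat x_u(k))/\sigma^2 .$$

Thus $b_u(k)$ is the largest bias at $u$ when all initial errors have magnitude at most one.

**Definition.** A rule *succeeds by time $T$* if $\operatorname{var}_u(k)\le V$ for all $u$ and all $k\le T$, and $\max_ub_u(T)\le1/2$. The *optimal convergence time* $T_n(V)$ is the least $T$ by which some rule succeeds with probability at least $1/2$.

**Well-mixed networks.** Time is divided into *epochs*, whose lengths $H_1,H_2,\dots$ are independent copies of a positive integer variable $H$. During an epoch the graph is a fixed matching. The matchings are independent of each other and of the lengths. Their common law is invariant under relabeling of the nodes, and covers each node with probability at least $\mu>0$. Nodes know when an epoch begins, but not how long it will last.

If $P(H\ge h)=p^{h-1}$, the graph is kept with probability $p$ and redrawn otherwise. This Markov chain satisfies the hypotheses of [1].

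### 2.1 Relation to skew and offset estimation

As explained in [1], pairwise synchronization yields measurements (1) of both offsets and logarithms of skews. Our results apply to either when its measurements satisfy the noise assumptions above. Biased measurements are not covered. We impose the variance bound at all times because clocks remain in use while they are corrected.

## 3 Algorithm and results

### 3.1 Algorithm for distributed estimation

Put

$$\alpha_V(h)=\sqrt{\frac{hV}{1+hV}},\qquad\text{so that}\qquad \alpha_V(h)^2\,(V+1/h)=V.$$

The algorithm uses a slightly smaller budget $U<V$, a small gain $\gamma$, and two operations.

- In a *transfer of length $h$* from $v$ to its partner $w$, node $w$ uses gain $1/(i+q_h)$ at step $i\le h$ of the epoch, where $q_h=h(1/\alpha_U(h)-1)$. The transfer is *complete* if the epoch lasts at least $h$ steps.
- In a *mixing step*, both partners use gain $\gamma$ at the first step of the epoch.

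All other gains are zero. Initially every node except $r$ is *free*. The parameters below are fixed in Section 4.2.

**Algorithm 1.** A *cycle* consists of $R_0$ runs of Stage$(1,\{r\})$. For a level $j\le g$ and a set $S$ of *parents*, Stage$(j,S)$ does the following.

1. *Mixing phase, $\tau_0$ epochs.* Every matched pair of free nodes performs a mixing step.
2. *Recruiting phase, $\tau_j$ epochs.* An active parent that meets a free node not yet tried in this phase attempts a transfer of length $h_j$ to it. If $j<g$ and the transfer is complete, that node becomes its *child*. A parent is active until it has made $Q_j$ attempts in this phase or, for $j<g$, has gained $m_j$ children in it.
3. *If $j<g$,* remove the set $S'$ of new children from the free nodes, run Stage$(j+1,S')$ a total of $R_j$ times, and then free $S'$.

#### 3.1.1 Implementation

Each node needs its estimate, its level, a few counters, and the common schedule. The schedule depends on $n$, $V$, $\mu$ and the law of $H$. Partners exchange their status without error. We assume a common epoch count.

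### 3.2 Convergence time with Markovian and more general switching

Define

$$f(t)=-\ln E\big[\alpha_V(H)^t\big],\qquad I(L)=\int_0^\infty\big(L-f(t)\big)_+\,dt,$$

and let $L_n$ be the solution of $I(L_n)=\ln n$.

**Theorem 1.** *Consider well-mixed networks in which $V>0$, $\mu>0$ and the law of $H$ are fixed, with $EH<\infty$. As $n\to\infty$,*

$$(1-o(1))L_n\ \le\ \ln T_n(V)\ \le\ (1+o(1))L_n+6\ln\ln n .$$

*Algorithm 1 attains the upper bound. With probability $1-o(1)$, it respects the variance bound throughout its first $n$ cycles, and each of these cycles at least halves $\max_ub_u$.*

**Corollary 2.** *Under the same assumptions:*

*(a) If $H\equiv1$, then $\ln T_n(V)\sim\sqrt{\ln n\,\ln(1+1/V)}$.*

*(b) If $P(H\ge h)=p^{h-1}$ with $0<p<1$, then*

$$\ln T_n(V)\sim\Big(\frac{6\ln(1/p)\,\ln n}{V}\Big)^{1/3}.$$

*(c) If $P(H\ge h)\ge ch^{-a}$ for some $a,c>0$ and all $h$, then $T_n(V)\le(\ln n)^{O(1)}$.*

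The theorem balances two costs. A shallow relay tree takes long to recruit. A deep tree weakens the correction by a factor $\alpha_V(h)$ at each level, and so must be rebuilt many times.

The next result allows arbitrary degrees and does not require the graphs themselves to form a Markov chain.

**Corollary 3.** *Fix $V,\mu>0$. Let the node states be independent stationary copies of a Markov chain with total variation mixing time $t_{\rm mix}$. Let contact be a symmetric relation on states, and suppose that each node lies in a two-node component with probability at least $\mu$. Then*

$$T_n(V)\le t_{\rm mix}\exp\Big((1+o(1))\sqrt{\ln n\,\ln(1+1/V)}\Big).$$

*For stationary random waypoint motion in a square of area $n$, with fixed range, no pauses, and speeds uniform on a fixed interval $0<v_{\min}<v_{\max}$, we have $T_n(V)=n^{1/2+o(1)}$.*

**Remark 1 (unit weights).** Suppose that a rule treats all nodes alike, apart from keeping $\hat x_r$ fixed, as the unit weights simulated in [1] do. The number $1-b_u(k)$ is the probability that a walk from $u$ with transition matrices $A(k-1),\dots,A(0)$ reaches $r$. The walk visits at most $k$ other nodes, and does not distinguish $r$ before reaching it. In all the models above, symmetry gives $E[1-b_u(k)]\le k/(n-1)$. Such a rule needs at least $(n-1)/4$ steps.

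**Remark 2 (the cost of changing partners).** Take a fixed binary tree of depth $d$, activated cyclically as three matchings. Run transfers with $U=V$ over $\lceil d/V\rceil$ contacts each, one level after another. By (11) below, this succeeds in $O(\ln^2n)$ steps. So the networks in Corollary 2(a,b) are slower than a fixed tree by more than any power of $\ln n$.

## 4 Proof of Theorem 1

Fix $u$ and $t$, and let $\pi_k$ be row $u$ of $\Phi(t,k)$. We view it as a unit *mass* that starts at $(u,t)$ and moves backward in time. Collecting the coefficient of each noise in (2) gives

$$\operatorname{var}_u(t)=\sum_{k<t}\ \sum_{\text{edges }\{v,w\}\text{ at }k}\big(\pi_{k+1}(w)a_{wv}(k)-\pi_{k+1}(v)a_{vw}(k)\big)^2.\tag{3}$$

The variance is thus the sum of the squared net flows of the mass.

The function $f$ increases continuously from $0$ to $\infty$, and $f(t)\le-t\ln\alpha_V(1)$. Hence $I$ is finite, convex and strictly increasing, with $I(0)=0$. Also $L_n\to\infty$ and $L_n=O(\sqrt{\ln n})$. For $s\ge1$, concavity of the logarithm and convexity of $I$ give

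$$\alpha_{sV}(h)\le\alpha_V(h)^{1/s},\qquad I(sL)\ge sI(L).\tag{4}$$

Let $\bar f(t)=-\ln\max_hP(H\ge h)\alpha_V(h)^t$. Then $f\le\bar f$. Integrating the bound $P(\alpha_V(H)^t\ge x)\le\min\{1,e^{-\bar f(t)}/x\}$ over $0<x<1$ gives the other half of

$$\bar f-\ln(1+\bar f)\le f\le\bar f.\tag{5}$$

### 4.1 The lower bound

Fix a rule and a time $T$, and set all gains to zero from time $T$ on. Let $\mathcal S$ be the event of success. On $\mathcal S$ the variance bound holds forever, and $\max_u b_u\le1/2$ after $T$ epochs.

Let $\bar A_e$ be the transition matrix $\Phi$ across epoch $e$. A *path* from $u$ at the end of epoch $t$ is a sequence $u=u_t,u_{t-1},\dots,u_s$. Each $u_{e-1}$ is either $u_e$ (a *stay*) or the partner of $u_e$ in epoch $e$ (a *hop*). The *weight* of the path is $W=\prod_e\bar A_e(u_e,u_{e-1})$.

Call $v$ *quiet* in epoch $e$ if $\bar A_e(v,v)\ge1-\delta$, and *loud* otherwise. The distinction matters because flow out of a loud node can cancel flow into it in (3). Assign to a move from $w$ to $v$ the factor $\kappa_e(w,v)$ in this table.

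| | stay | hop |
|---|---|---|
| $v$ quiet | $1$ | $\alpha_V(H_e)^{c}$ |
| $v$ loud | $\omega$ | $\alpha_V(H_e)^{c'}$ |

**Lemma 4.** *For each $c\in(0,1)$ there are $\delta,\omega,c'\in(0,1)$ and $C\ge1$, depending only on $c$ and $V$, such that on $\mathcal S$ every path satisfies $W\le C\prod_e\kappa_e(u_e,u_{e-1})$.*

The proof is in Appendix B.

**Lemma 5.** *Fix $c\in(0,1)$ and put $L=c^2L_n$. If $1\le T\le e^L/(5C)$, then $P(\mathcal S)=o(1)$, uniformly over weight rules.*

*Proof.* **A dominating recursion.** Put $\rho=e^{-L}$ and $z_r\equiv1+\rho$. For $w\ne r$, set $z_w(0)=0$ and

$$z_w(e)=\sum_v\kappa_e(w,v)\,\big(z_v(e-1)-\rho\big)_+,$$

where $v$ ranges over $w$ and its partner, if any.

Let $\theta_w(e)$ be the largest value of $W/\prod\kappa$ over paths from $w$ at the end of epoch $e$, including the empty path. On $\mathcal S$ we have $1\le\theta_w(e)\le C$. Extending paths by one move gives

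$$\bar A_e(w,v)\theta_v(e-1)\le\kappa_e(w,v)\theta_w(e).$$

Write $d_w(e)$ for $1-b_w$ at the end of epoch $e$. We claim that on $\mathcal S$,

$$d_w(e)\le C\rho e+\theta_w(e)z_w(e).\tag{6}$$

This is clear for $e=0$ and for $w=r$. Otherwise, by induction,

$$
\begin{aligned}
d_w(e)&=\sum_v\bar A_e(w,v)d_v(e-1)\\
&\le C\rho e+\sum_v\bar A_e(w,v)\theta_v(e-1)\big(z_v(e-1)-\rho\big)_+\\
&\le C\rho e+\theta_w(e)z_w(e).
\end{aligned}
$$

**A potential.** Choose $j_0\ge1$ with $\omega^{j_0}\le2^{-1/c'}$. Let $X_j=1$ for $j<j_0$, and $X_j=\alpha_V(H_e)^{cj}$ for $j\ge j_0$. Whatever the gains are,

$$\sum_w\kappa_e(w,v)^j\le1+X_j\qquad(j\ge1).\tag{7}$$

Only a loud $v$ with $j\ge j_0$ needs checking. If $\alpha_V(H_e)^{c'j}\le1/2$, the sum is at most one. Otherwise $\omega^j\le2^{-1/c'}\le\alpha_V(H_e)^j\le X_j$.

Put $\lambda_j=EX_j$ and

$$\varphi(y)=\sum_{j\ge0}\lambda_0\cdots\lambda_{j-1}\frac{(y/\rho)^j}{j!},\qquad\psi=\varphi-1.$$

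The $\lambda_j$ are nonincreasing. Comparing coefficients therefore gives $\varphi(x+y)\le\varphi(x)\varphi(y)$ for $x,y\ge0$, that is,

$$\psi(x+y)\le\psi(x)+\psi(y)+\psi(x)\psi(y).\tag{8}$$

Also $\psi(y)\ge y/\rho$. Since $\lambda_j=e^{-f(cj)}$ for $j\ge j_0$, (4) gives

$$\ln\varphi(2)\le2+\sum_{j\ge0}(L+\ln\lambda_j)_+\le2+j_0L+I(L)/c\le(c+o(1))\ln n.\tag{9}$$

**Growth of the potential.** Let $\Psi(e)=\sum_u\psi(z_u(e))$, and condition on the first $e-1$ epochs. By causality, the next length and matching are independent of $z(e-1)$.

If $y=(z_v(e-1)-\rho)_+$ is positive, then (7) and convexity give

$$E\sum_w\psi(\kappa_e(w,v)y)\le\psi(y)+\rho\psi'(y)\le\psi(z_v(e-1)).$$

If $y=0$, the left side vanishes. A given pair is matched with probability at most $1/(n-1)$, so the product terms from (8) have expected sum at most $\Psi(e-1)^2/(n-1)$. Adding the term of the reference,

$$E[\Psi(e)\mid\text{past}]\le\Psi(e-1)+\varphi(2)+\frac{\Psi(e-1)^2}{n-1}.$$

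Stop when $\Psi$ first exceeds $\sqrt{(n-1)\varphi(2)}$. Since $\Psi(0)\le\varphi(2)$, the stopped process has expectation at most $(2T+1)\varphi(2)$ at epoch $T$. The probability of stopping by then is at most

$$(2T+1)\sqrt{\varphi(2)/(n-1)}=o(1),$$

by (9) and $T=n^{o(1)}$.

If we have not stopped, then $\Psi(T)<n-1$ for large $n$. Some $u\ne r$ then has $\psi(z_u(T))<1$, hence $z_u(T)<\rho$. On $\mathcal S$, (6) would give $d_u(T)\le C\rho(T+1)<1/2$, a contradiction. $\square$

### 4.2 The upper bound

Fix $\varepsilon>0$ and put $U=V/(1+\varepsilon)$. Choose $\gamma\in(0,1/2]$ with $\sqrt U+3\sqrt\gamma\le\sqrt V$. Throughout, $n$ is large. Given transfer lengths $h_j$, write

$$\alpha_j=\alpha_U(h_j),\qquad P_j=P(H\ge h_j),\qquad D_j=\alpha_1\cdots\alpha_j,\qquad D_0=1.$$

Every $\alpha_j$ is at least $a_0:=\alpha_U(1)$.

**Lemma 6.** *There are $Z=\exp((1+\varepsilon)^3L_n+O(1))$ and $h_1,\dots,h_G$ such that the numbers $Y_j=ZD_j^{1+\varepsilon}P_j$ satisfy $Y_j\ge1$ and $\prod_jY_j\ge n$.*

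The proof is in Appendix C. Now put

$$K=Z^\varepsilon\ln^2n,\quad m_j=\lceil KY_j\rceil,\quad Q_j=m_j\Big\lceil\frac{5\ln n}{P_j}\Big\rceil,\quad N_j=m_1\cdots m_j,\quad N_0=1.$$

Let $g$ be the first index with $N_{g-1}Q_g>n/8$. It exists by Lemma 6, and $2\le g=O(\ln n)$. At this last level, reset $h_g=1$ and $Q_g=\lceil2n/N_{g-1}\rceil$. The reset multiplies $Q_g$ by at most $17$. The phase lengths are

$$\tau_0=\lceil14\ln n/(\gamma\mu)\rceil,\qquad\tau_j=Q_j\lceil10\ln n/\mu\rceil.$$

Choose a constant $\vartheta\in(0,1)$ so small that $R=\lceil2/(\vartheta a_0)\rceil\le\vartheta^{-1-\varepsilon}$. Mark the index $0$. Going upward, mark $j<g$ whenever $D_j/D_i\le\vartheta$, where $i$ is the previous mark. Set $R_j=R$ at marks and $R_j=1$ elsewhere.

A cycle contains $s_j=R_0\cdots R_{j-1}$ stages of level $j$. These choices give, for $j\le g$,

$$s_j\le RD_{j-1}^{-1-\varepsilon}\le RZ,\qquad Q_j=O(KZD_{j-1}^{1+\varepsilon}\ln n),\qquad N_{j-1}Q_j\le3n.\tag{10}$$

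Call a mixing phase *good* if its transition matrix on the free nodes has all entries at most $3/n$. Call a recruiting phase *good* if every parent gains $m_j$ children (for $j<g$), or if every free node is tried (for $j=g$).

**Lemma 7.** *With probability $1-o(1)$, all phases of the first $n$ cycles are good, and the first cycle lasts at most $Z^{1+\varepsilon}\ln^6n$ steps.*

*Proof.* Condition on the earlier phases being good. At most $\sum_{j<g}N_j\le n/4$ nodes are held as children. A recruiting phase of level $j<g$ tries at most $n/8$ nodes, so at least $n/2$ free nodes remain untried.

For $j<g$, an active parent therefore makes an attempt with conditional probability at least $\mu/2$ in each epoch. Each attempt is complete with probability $P_j$. A wait for an attempt exceeds $\lceil10\ln n/\mu\rceil$ epochs with probability at most $n^{-5}$. A child requires more than $\lceil5\ln n/P_j\rceil$ attempts with probability at most $n^{-5}$. Hence the phase fails with probability at most $n^{-4}$.

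At level $g$, at most $n/Q_g\le N_{g-1}/2$ parents become inactive. An untried free node thus meets an active parent with probability at least $\mu/Q_g$ per epoch. The same failure bound follows.

A mixing step decreases the squared norm of a vector $y$ on the free nodes by

$$2\gamma(1-\gamma)\sum_{\text{matched pairs}}(y_v-y_w)^2.$$

If $y$ sums to zero, the expected decrease is at least $\gamma\mu\|y\|^2/2$. After $\tau_0$ epochs, each column of the transition matrix has expected squared distance at most $n^{-7}$ from the uniform vector, whose entries are at most $2/n$. Markov's inequality again bounds the failure probability by $n^{-4}$.

There are $n^{1+o(1)}$ phases in $n$ cycles, which proves the first claim. By (10), a cycle has $\sum_js_j(\tau_0+\tau_j)=O(Z^{1+\varepsilon}\ln^5n)$ epochs. Since $EH<\infty$, Markov's inequality proves the second. $\square$

Write $e_u=\hat x_u-x_u$. By induction on $i$, after $i\le h$ steps of a transfer from $v$ to $w$,

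$$e_w=(1-\beta)e_w^{\rm old}+\beta(e_v+\bar\xi),\qquad\beta=\frac i{i+q_h}\le\alpha_U(i),\tag{11}$$

where $\bar\xi$ is the mean of $i$ fresh noises. The inequality holds because $q_h=h(\sqrt{1+1/(hU)}-1)$ increases with $h$. It is an equality when $i=h$.

**Lemma 8.** *A cycle whose phases are good at least halves $\max_ub_u$.*

*Proof.* Define $\chi_g=a_0$ and $\chi_j=\alpha_j\big(1-(1-\chi_{j+1})^{R_j}\big)$. Suppose that a stage of level $j$ starts with $b\le x$ on its parents and $b\le y$ on the free nodes, where $x\le y$. We claim that it ends with $b\le y-\chi_j(y-x)$ on those free nodes.

Mixing and incomplete transfers preserve the bound $y$. A complete transfer gives the bound $x'=y-\alpha_j(y-x)$, which proves the claim for $j=g$. For $j<g$, each of the $R_j$ inner stages multiplies the gap between the bound for the free nodes and $x'$ by $1-\chi_{j+1}$. The children retain the bound $x'$. The claim follows by downward induction.

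Next, every mark $i$ has $\chi_{i+1}\ge\vartheta a_0/2$, and consequently

$$1-(1-\chi_{i+1})^R\ge1-e^{-1}>1/2.$$

Indeed, at the last mark, $\chi_{i+1}=a_0D_{g-1}/D_i\ge\vartheta a_0$. If $i$ is followed by the mark $i'$, induction gives $\chi_{i+1}\ge D_{i'}/(2D_i)\ge\vartheta a_0/2$. Now take $i=0$ and use $b_r=0$. $\square$

**Lemma 9.** *As long as all phases are good, $\operatorname{var}_u(k)\le V$ for all $u$ and $k$.*

*Proof.* In a mixing step, the squared flows in (3) sum to $\gamma^2\sum(\pi(v)-\pi(w))^2$. This is at most $\gamma$ times the decrease of $\|\pi\|^2$. A mixing phase therefore contributes at most $\gamma\|\pi_F\|^2$, where $\pi_F$ is the mass on the free nodes at its end. By (11), a transfer to $w$ contributes at most the square of the mass at $w$ just after it.

**Variance after mixing.** Start the mass from a free node at the end of a mixing phase. That phase contributes at most $\gamma$. At the beginning of this or any earlier mixing phase, each free node has mass at most $3/n$, because the phase is good.

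Consider the end of an earlier recruiting phase of level $j$. A free node that did not become a child next takes part in mixing, so its mass is at most $3/n$. A child has mass at most $3/n$ when it is freed, or zero at the starting time of the mass if it is still held then. Going backward through its service, it gains mass only from the nodes it has tried. Its mass is therefore at most $M_j$, where

$$M_g=\frac3n,\qquad M_j=\frac3n+R_j\Big(m_{j+1}\alpha_{j+1}M_{j+1}+\frac{3Q_{j+1}}n\Big).$$

The term containing $M_{j+1}$ is omitted when $j+1=g$, both here and in the next display.

Put $E_j=s_jN_jD_jM_j$ for $j<g$. By (10),

$$E_j\le E_{j+1}+6s_{j+1}D_jN_jQ_{j+1}/n\le E_{j+1}+18RZ^\varepsilon.$$

Since $N_jD_j\ge(Ka_0)^j$, it follows that

$$\sum_{j\le g}s_jM_j\le18gRZ^\varepsilon\sum_{j\ge1}(Ka_0)^{-j}+\frac{3RZ}n=o(1).$$

The two phases of a level-$j$ stage contribute at most $2M_j$ times the mass outside $r$. By Lemma 8, that mass is at least halved across each full cycle. The current cycle and all earlier ones therefore contribute at most $6\sum_js_jM_j$, apart from the final mixing phase. So each free node has variance at most $2\gamma\sigma^2$ after mixing.

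**Variance at other times.** Outside mixing phases, the centered error of each node is a sum of two terms:

- a convex combination of zero and of centered errors of free nodes at ends of mixing phases;
- a combination of earlier transfer noises, with variance at most $U\sigma^2$.

This form is preserved by (11). Indeed, a node is tried at most once after mixing, and $\beta^2(U+1/i)\le U$. The standard deviation is thus at most $(\sqrt{2\gamma}+\sqrt U)\sigma$.

During mixing, an error is a convex combination of such errors plus fresh noise of variance at most $\gamma\sigma^2$. Its standard deviation is at most $(\sqrt U+3\sqrt\gamma)\sigma\le\sqrt V\sigma$. $\square$

**Proof of Theorem 1.** Lemma 5 gives $\ln T_n(V)\ge c^2L_n-O(1)$ for every $c<1$. Lemmas 7–9 give

$$\ln T_n(V)\le(1+\varepsilon)^4L_n+6\ln\ln n+O(1)$$

for every $\varepsilon>0$, together with the statement about $n$ cycles. Since $L_n\to\infty$, the theorem follows by letting $c\to1$ and $\varepsilon\to0$ slowly. $\square$

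## 5 Summary

In well-mixed networks, the optimal convergence time of weighted averaging at a fixed per-node variance is governed by one transform of the contact duration, $E[\alpha_V(H)^t]$. For Markovian redrawing, the holding probability enters the leading constant of $\ln T$. Weights that use the contact history reduce the convergence time from at least linear to $n^{o(1)}$.

The lower bound concerns the update (2) and the variance of every node given the contacts. It does not cover variance averaged over nodes or contact sequences, negative weights, or algorithms that exchange additional estimates. Links that expire at different times, and an optimal rule without a common schedule, remain open.

## Appendix A: Models of topology change

**Proof of Corollary 2.** (a) Here $f(t)=\frac t2\ln(1+1/V)$, so $I(L)=L^2/\ln(1+1/V)$.

(b) As $t\to\infty$,

$$\bar f(t)=\min_h\Big[(h-1)\ln\frac1p+\frac t2\ln\Big(1+\frac1{hV}\Big)\Big]\sim\sqrt{\frac{2t\ln(1/p)}V}.$$

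By (5), $f\sim\bar f$. Integration gives $I(L)\sim VL^3/(6\ln(1/p))$.

(c) Taking $h=\lceil t\rceil$ gives $f(t)\le a\ln t+O(1)$ for $t\ge1$. Hence $I(L)$ is at least a constant times $e^{L/a}$ for large $L$, and $L_n=O(\ln\ln n)$. $\square$

**Proof of Corollary 3.** Use only times that are multiples of $t_{\rm mix}\lceil4\log_2n\rceil$, and only edges that form two-node components. Given the previous sample, the joint state is within $n^{-3}$ of stationarity in total variation. The first $n^{o(1)}$ sampled matchings can therefore be coupled, with probability $1-o(1)$, to a well-mixed network with $H\equiv1$. Lemmas 7–9 give the bound.

Random waypoint motion in a square of area $n$ is the unit-square process with space and time stretched by $\sqrt n$. In the unit square, all legs have bounded duration. Legs between two small, separated balls have durations whose densities are bounded below on a common interval. After a fixed large number of such legs, the pair consisting of arrival time and waypoint has density bounded below on a fixed set, whatever the initial state. This gives Doeblin's condition, so $t_{\rm mix}=O(\sqrt n)$.

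The stationary positions are independent samples from a fixed density, stretched by $\sqrt n$. A node therefore lies in a two-node component with probability bounded away from zero. Hence $T_n(V)\le n^{1/2+o(1)}$.

Conversely, $b_u(T)<1$ requires a time-ordered chain of contacts from $r$ to $u$, with at most one hop per step. The two nodes are then within distance $O(T)$ at time $T$. With probability $1-o(1)$, some node is at distance of order $\sqrt n$ from $r$ at that time. So $T_n(V)=\Omega(\sqrt n)$. $\square$

## Appendix B: Proof of Lemma 4

Put $\ell(h)=-\ln\alpha_V(h)\le1/(2hV)$. Start a unit mass at the first node and time of a path. For a hop from $w$ to $v$ in epoch $e$, the net flow over the epoch is

$$J=\pi(w)\bar A_e(w,v)-\pi(v)\bar A_e(v,w),$$

where $\pi$ is the mass at the end of the epoch. The first term is at least the weight of the path up to and including this hop. Since $J$ is a sum of $H_e$ one-step flows, (3) and Cauchy–Schwarz give

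$$\sum_{\text{hops}}J^2/H_e\le V.\tag{12}$$

This applies to every subpath as well. We derive three bounds.

**All hops.** Suppose that a path has weight above $3/4$. At each hop $\pi(w)>3/4$, so $\pi(v)<1/4$ and $J>1/2$. By (12), $\sum_{\text{hops}}1/H_e\le4V$.

Cut an arbitrary path into pieces on which this sum lies in $(4V,4V+1]$, and a remainder on which it is at most $4V$. Each full piece has weight at most $3/4$. Using $1/h\ge2V\ell(h)$, we get

$$W\le\frac43\prod_{\text{hops}}\alpha_V(H_e)^{c_0},\qquad c_0=\frac{2V\ln(4/3)}{4V+1}.\tag{13}$$

**Hops to quiet nodes.** Call these *quiet hops*. Fix $c<c_1<c_2<1$. Choose $\eta\in(0,1)$ and then $B>0$ so that

$$V':=\frac V{(1-\eta)^2}+\eta\le\frac V{c_2},\qquad\sqrt{V'/\eta}\le e^{(c_2-c_1)B}.$$

Set $\delta=\eta e^{-B-\ell(1)}$. Consider a path that ends with a quiet hop and has

$$S:=\sum_{\text{quiet hops}}\ell(H_e)\in[B,B+\ell(1)].$$

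We show that $W\le e^{-c_1S}$. We may assume $W>e^{-S}$, so that $\delta\le\eta W$.

Cut the path after each quiet hop. Let the parts have weights $W_1,\dots,W_q$, and let their final hops occur in epochs of lengths $h_1,\dots,h_q$. For a mass started at the beginning of part $i$, the flow through quiet hop $l\ge i$ is at least

$$W_i\cdots W_l-\delta\ge(1-\eta)W_i\cdots W_l.$$

Define $t_{q+1}=\eta$ and $t_i=W_i^2(1/h_i+t_{i+1})$. By (12),

$$t_i=\sum_{l\ge i}\frac{(W_i\cdots W_l)^2}{h_l}+\eta(W_i\cdots W_q)^2\le V'.$$

Telescoping and (4) now give

$$W^2=\frac{t_1}\eta\prod_{i=1}^q\frac{t_{i+1}}{1/h_i+t_{i+1}}\le\frac{V'}\eta\prod_{i=1}^q\alpha_{V'}(h_i)^2\le\frac{V'}\eta e^{-2c_2S}\le e^{-2c_1S}.$$

An arbitrary path splits into such pieces and a remainder with $S<B$. Therefore

$$W\le e^B\prod_{\text{quiet hops}}\alpha_V(H_e)^{c_1}.\tag{14}$$

**Stays at loud nodes.** By the definition of loud,

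$$W\le(1-\delta)^{\#\{\text{stays at loud nodes}\}}.\tag{15}$$

Put $\nu=(1-c/c_1)/2$. Take the geometric mean of (13), (14) and (15) with weights $\nu$, $c/c_1$ and $\nu$. This proves the lemma with $c'=\nu c_0$ and $\omega=(1-\delta)^\nu$. $\square$

## Appendix C: Proof of Lemma 6

Write $s=1+\varepsilon$. By (5), there is a constant $C_\varepsilon$ with $\bar f\le sf+C_\varepsilon$. Put

$$L'=s^2L_n,\qquad\ln Z=sL'+C_\varepsilon.$$

Let $G$ be the number of integers $i\ge1$ with $f(s^2i)<L'$. For each such $i$, choose $h_{G+1-i}$ to attain the maximum in the definition of $\bar f(s^2i)$.

The factor $\alpha_{G+1-i}$ occurs in exactly $i$ of the products $D_1,\dots,D_G$. Also $\alpha_U\ge\alpha_V^s$ by (4). Hence

$$
\begin{aligned}
\sum_{j=1}^G\ln Y_j&\ge\sum_{i=1}^G\big(\ln Z-\bar f(s^2i)\big)\ \ge\ s\sum_{i\ge1}\big(L'-f(s^2i)\big)_+\\
&\ge s\big(I(L')/s^2-L'\big)\ \ge\ s(\ln n-L')\ \ge\ \ln n
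\end{aligned}
$$

for large $n$. The second line compares a decreasing sum with its integral, and then uses (4) and $L'=O(\sqrt{\ln n})$.

If some $Y_j<1$, delete $h_j$ from the list. This removes a factor smaller than one, leaves the earlier factors unchanged, and increases the later ones. After finitely many deletions, all remaining factors are at least one and their product is still at least $n$. $\square$
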